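# Minimax rates for the mean response in Gaussian joint models for grid point and response processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the observation points of a random curve are correlated with the curve, smoothing the pooled responses does not estimate the mean curve. We determine how accurately the mean can be recovered when the log-intensity of the points and the response are jointly Gaussian processes on $[0,1]^d$. The mean and covariance functions are Hölder with exponents $\alpha,\beta>d/2$, and no lower bound is placed on the component variances. With $n$ curves and about $r\ge1$ points per curve, the minimax rate for the average level of the mean is $n^{-1/2}+(nr^2)^{-\beta/(2\beta+d)}$, even if the mean is known to be constant. Root-$n$ estimation is therefore impossible for sparse data. We also obtain the exact pointwise rate. Both rates are the same for two Karhunen–Loève components as for infinitely many. A finite expansion can help under integrated error, where, for fixed $r$ and $\alpha,\beta>d$, it restores a $d$-dimensional smoothing rate up to a logarithm.

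**Key words:** Cox process; Informative sampling; Karhunen–Loève decomposition; Minimax lower bound.

## 1 Introduction

A longitudinal or functional data set typically consists of noisy values of $n$ independent copies $g_i$ of a random function $G$,

$$y_{ij}=g_i(x_{ij})+\eta_{ij},\qquad j=1,\dots,m_i,\quad i=1,\dots,n. \tag{1}$$

The first quantity one estimates is the mean $\nu=E(G)$. For grid points independent of the curves this problem is well understood (Yao et al., 2005; Cai and Yuan, 2011; Zhang and Wang, 2016; Patilea and Saidi, 2026).

Independence often fails, however. Sick patients visit the clinic more often, and cheap auction items attract more bids. Gervini and Baur (2020) model such data by letting the grid be a Cox process whose log-intensity is jointly Gaussian with $G$. They truncate both Karhunen–Loève expansions, fix a spline basis, and prove root-$n$ asymptotic normality. Their target is the cross-covariance of the scores, and $\nu$ is a nuisance parameter.

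In this paper we ask what the informative grid costs for estimating $\nu$, and how much of that cost is avoided by knowing that the expansions are finite. Table 1 gives the answer for sparse temporal data with twice differentiable mean and covariance functions.

| Target | Noninformative grid | Informative, at most $p$ components ($2\le p<\infty$) | Informative, any number of components |
|---|---|---|---|
| $\int\nu$, or a constant $\nu$ | $n^{-1/2}$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $\nu(x)$ | $n^{-2/5}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $\nu$ in $L^2$ | $n^{-2/5}$ | $n^{-2/5}$, up to $\log n$ | $n^{-1/3}$ |

Table 1: Minimax root mean squared errors under assumptions A1–A3 below, for $d=1$, $\alpha=\beta=2$ and fixed $r$.

The loss in the first two rows is caused by a single pair of weak, rapidly oscillating components. Such a pair can be too weak to detect and still shift the mean of the observed responses by much more than $n^{-1/2}$.

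The bias due to informative locations is well known in geostatistics (Diggle et al., 2010; see also arXiv:2511.03158). The work closest to ours is Xu et al. (2024). In the replicated Gaussian model they show that the bias is the diagonal of the cross-covariance function, remove it with a bivariate local linear smoother, and obtain convergence rates. Our estimators start from their identity. To our knowledge, the minimax rates, their dependence on the number of points per curve, and the role of the rank have not been determined. Our upper bounds also improve on the bivariate smoothing rate whenever the mean is smoother than the covariances. For instance, with $d=1$, fixed $r$, Lipschitz covariances and a twice differentiable mean, the bivariate rate is $n^{-1/4}$ and the optimal pointwise rate is $n^{-2/7}$.

Several ideas in the proofs come from elsewhere. The lower bound adapts the second-moment method for spiked covariance matrices (Onatski et al., 2013; Cai et al., 2015) to marked Cox processes. Mixtures were used for linear functionals on nonconvex classes by Cai and Low (2004), and the confidence interval argument is that of Low (1997). The bias reduction in Section 3.1 is in the spirit of Robins et al. (2008). The estimator in Section 3.3 combines the matrix Dantzig constraint of Candès and Plan (2011) with a scan over principal submatrices, as in Berthet and Rigollet (2013).

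## 2 Latent variable model

Let $\mathscr S=[0,1]^d$. Each subject has an independent copy of a latent pair $(\Lambda,G)$. Given this pair, the grid is a Poisson process with intensity $r\Lambda$ and the responses follow (1), with independent $N(0,\sigma_\eta^2)$ errors. The baseline rate $r=r_n\ge1$ is known and may vary with $n$ in any way.

Let $\mathcal H^\alpha(M)$ be the Hölder ball of functions whose derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $M$, those of highest order being Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $M$. Fix $M\ge1$ and $\alpha,\beta>d/2$. We assume:

- **A1** The processes $\log\Lambda$ and $G$ are jointly Gaussian with continuous paths, and $\sigma_\eta\le M$.
- **A2** The means satisfy $|E\log\Lambda|\le M$ and $\nu\in\mathcal H^\alpha(M)$. The two covariance functions and the cross-covariance $\kappa(s,t)=\operatorname{cov}\{G(s),\log\Lambda(t)\}$ belong to $\mathcal H^\beta(M)$ on $\mathscr S^2$.
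- **A3** Each of $\log\Lambda$ and $G$ has at most $p$ Karhunen–Loève components, where $p\le\infty$.

We denote this class by $\mathcal P_p$, and its noninformative subclass $\{\kappa=0\}$ by $\mathcal P_p^0$. For finite $p$ it is the model of Gervini and Baur (2020), in whose notation $\kappa(s,t)=\boldsymbol\phi(t)^T\boldsymbol\Sigma_{uv}\boldsymbol\psi(s)$, with two differences. Smoothness of the mean and covariance functions replaces the fixed basis, and the covariance matrix of the scores may be singular. Note that A2 allows a component of small variance to oscillate rapidly.

Let $\rho_1(s)=E\Lambda(s)$ and $\rho_2(s,t)=E\{\Lambda(s)\Lambda(t)\}$. Both take values in $[e^{-2M},e^{4M}]$. For jointly normal $(V,W)$ we have $E(Ve^W)=\{EV+\operatorname{cov}(V,W)\}Ee^W$. The Mecke formula (Last and Penrose, 2017, ch. 4) then gives, for one subject and bounded $F$,

$$E\sum_j y_jF(x_j)=r\int Ff_1\rho_1,\qquad E\sum_{j\ne j'}y_jF(x_j,x_{j'})=r^2\iint Ff_2\rho_2,$$

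where

$$f_1(s)=\nu(s)+\kappa(s,s),\qquad f_2(s,t)=f_1(s)+\kappa(s,t). \tag{2}$$

Thus $f_1$ is the regression function of the response on single points, $f_2$ is the regression function on ordered pairs of points from the same subject, and $\nu(s)=2f_1(s)-f_2(s,s)$.

We write $\alpha_-=\min(\alpha,\beta)$ and $\alpha_+=\max(\alpha,\beta)$. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on $(\alpha,\beta,d,M)$, unless stated otherwise.

## 3 Estimation

### 3.1 Local fits

Let $\delta\in(0,1]$ be a target accuracy, and let $\langle t\rangle$ be the largest number $2^{-j}$, $j\ge0$, not exceeding $t$. Define

$$a=\langle\delta^{1/\alpha_-}\rangle,\quad b=\langle\delta^{1/\beta}\rangle,\quad h_1=\langle\delta^{1/\alpha}\rangle,\quad h_2=\langle\delta^{1/\alpha_+}\rangle,$$

so that $a\le b\le h_2$ and $a\le h_1\le h_2$. All polynomials below have degree at most $\lceil\alpha_+\rceil$ in each coordinate.

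For a dyadic cube $I$ of side $a$, let $I^*$ be the dyadic cube of side $b$ containing it. To estimate $f_k$ we use the cells $R=I$ if $k=1$, and $R=I\times I^*$ if $k=2$. Let $\mathbf p_R$ be a basis of polynomials on $R$ with $|R|^{-1}\int_R\mathbf p_R\mathbf p_R^T=\mathbf I$, so that $|\mathbf p_R|\le C$. From a batch of $n'$ subjects we compute

$$\hat{\mathbf H}_R=\frac1{n'r^k|R|}\sum\mathbf p_R\mathbf p_R^T,\qquad \hat{\mathbf t}_R=\frac1{n'r^k|R|}\sum y\,\mathbf p_R .$$

The sums run over the ordered $k$-tuples of distinct points of a same subject that fall in $R$, and $y$ is the response at the first point. Let $\mathbf H_R$ and $\mathbf t_R$ be the expectations. Then $\mathbf c_R=\mathbf H_R^{-1}\mathbf t_R$ is the coefficient vector of the $\rho_k$-weighted projection of $f_k$ on the polynomials.

We will average many noisy local fits, so the bias caused by inverting a random matrix must be reduced. Split the sample into $2L$ batches of size $n'=\lfloor n/(2L)\rfloor$, with $L=\lceil2/(2-d/\alpha_-)\rceil$. Starting from $\mathbf c_R^{(0)}=\mathbf 0$, set

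$$\mathbf c_R^{(l)}=\mathbf c_R^{(l-1)}+\mathbf B_R^{(l)}\{\hat{\mathbf t}_R^{(l)}-\hat{\mathbf H}_R^{(l)}\mathbf c_R^{(l-1)}\},\qquad l=1,\dots,L. \tag{3}$$

Here the superscripts on $\hat{\mathbf t}_R$ and $\hat{\mathbf H}_R$ indicate the batch, and $\mathbf B_R^{(l)}$ is the inverse of $\hat{\mathbf H}_R^{(L+l)}$ after its eigenvalues are clipped to $[e^{-2M},e^{4M}]$. For $s\in I$, let $\hat f_k(s)$ be the value of $\mathbf p_R^T\mathbf c_R^{(L)}$ at $s$ if $k=1$, and at $(s,s)$ if $k=2$. Correspondingly, we write $f_2(s)$ for $f_2(s,s)$.

### 3.2 Estimators of the mean

Let $w_{h,x}$ be the reproducing kernel at $x$ of the polynomials on the dyadic cube of side $h$ containing $x$. It is supported on that cube, $|w_{h,x}|\le Ch^{-d}$, and

$$\Big|\int w_{h,x}F-F(x)\Big|\le Ch^{\gamma}\quad\text{for }F\in\mathcal H^\gamma(C),\ \gamma\le\alpha_+. \tag{4}$$

We estimate $\bar\nu=\int\nu$ and $\nu(x)$ by

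$$\hat{\bar\nu}=\int(2\hat f_1-\hat f_2),\qquad \hat\nu(x)=\int w_{h_1,x}\hat f_1-\int w_{h_2,x}(\hat f_2-\hat f_1). \tag{5}$$

When $\alpha>\beta$, the estimator $\hat\nu(x)$ uses pairs in a thin strip along the diagonal, of width $b$ and length $h_2\gg b$. The roughness of $\kappa$ along the strip cancels between the two terms.

### 3.3 An estimator for finite rank

If $p<\infty$, the kernel $f_2(s,t)$ has rank at most $p+1$. To exploit this, partition $\mathscr S$ into $q$ dyadic cubes of side $b_0=\langle(\log n/n)^{1/(2\alpha_-+d)}\rangle$. Let $\mathbf P(s)$ be an orthonormal basis of the piecewise polynomials, each element supported on one cube, so that $|\mathbf P|^2\le Cq$. We identify a matrix $\boldsymbol\Theta$ with the kernel $\Theta(s,t)=\mathbf P(s)^T\boldsymbol\Theta\mathbf P(t)$. For a set $T$ of cubes, $\boldsymbol\Theta_T$ is the corresponding principal submatrix. Define

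$$\mathbf D(\boldsymbol\Theta)=\frac1{nr^2}\sum_{i=1}^n\sum_{j\ne j'}\{y_{ij}-\Theta(x_{ij},x_{ij'})\}\mathbf P(x_{ij})\mathbf P(x_{ij'})^T .$$

Let $\tilde{\boldsymbol\Theta}$ be the first element, in a fixed dense sequence of matrices of rank at most $p+1$, such that

$$\|\mathbf D(\tilde{\boldsymbol\Theta})_T\|_{\rm op}\le2C_1(|T|\log n/n)^{1/2}\quad\text{for all nonempty }T, \tag{6}$$

where $|T|$ is the number of cubes in $T$ and $C_1$ is the constant of Lemma 5. If there is no such element, take $\tilde{\boldsymbol\Theta}=\mathbf O$. The estimator $\tilde\nu(s)$ is $2\hat f_1(s)-\tilde\Theta(s,s)$ clipped to $[-M,M]$. It serves to establish a rate, and is not computationally efficient.

## 4 Asymptotics and inference

Fix an interior point $x$ of $\mathscr S$. Let $\mathcal R^{\rm ave}_n(\mathcal P)$, $\mathcal R^{\rm pt}_n(\mathcal P)$ and $\mathcal R^{\rm int}_n(\mathcal P)$ be the minimax root mean squared errors over $\mathcal P$ for estimating $\bar\nu$, $\nu(x)$, and $\nu$ in $L^2(\mathscr S)$, respectively. All statements are for sufficiently large $n$.

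**Theorem 1.** *Let $\alpha,\beta>d/2$ and $2\le p\le\infty$. For any sequence $r=r_n\ge1$,*

$$\mathcal R_n^{\rm ave}(\mathcal P_p)\asymp n^{-1/2}+(nr^2)^{-1/(2+d/\beta)}, \tag{7}$$

$$\mathcal R_n^{\rm pt}(\mathcal P_p)\asymp n^{-1/2}+(nr)^{-1/(2+d/\alpha)}+(nr^2)^{-1/(2+d/\beta+d/\alpha_+)}, \tag{8}$$

*with constants independent of $p$ and $r$. The estimators (5) attain these rates when $\delta$ is the largest term on the respective right-hand side. The lower bound in (7) holds even if it is known that $\nu$ is constant, $E\Lambda\equiv1$ and $\sigma_\eta=1$. On $\mathcal P^0_p$ the rates are (7) and (8) without their last terms.*

Thus a constant mean is root-$n$ estimable if and only if $r\gtrsim n^{d/(4\beta)}$. For fixed $r$, the informative grid leaves the pointwise rate unchanged if and only if $\beta\ge2\alpha$. When $\alpha>\beta$, the boundary between sparse and dense data for pointwise estimation moves from the classical $r\asymp n^{d/(2\alpha)}$ to $r\asymp n^{(d/\alpha+d/\beta)/4}$.

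The rank plays no role in Theorem 1, but it does for integrated error.

**Theorem 2.** *(a) If $\alpha,\beta>d/2$ and $r=r_n\ge1$, then $\mathcal R_n^{\rm int}(\mathcal P_\infty)$ has the order (8), and $\mathcal R_n^{\rm int}(\mathcal P^0_p)$, for $2\le p\le\infty$, has the order (8) without its last term.*

*(b) If $\alpha,\beta>d$, and $r$ and $2\le p<\infty$ are fixed, then*

$$c\,n^{-1/(2+d/\alpha_-)}\le\mathcal R_n^{\rm int}(\mathcal P_p)\le C\,n^{-1/(2+d/\alpha_-)}\log n,$$

*with constants that may depend on $r$ and $p$. The upper bound is attained by $\tilde\nu$ with $\delta=n^{-1/(2+d/\alpha_-)}$.*

Part (b) requires neither eigenvalue gaps nor lower bounds on the eigenvalues.

One might hope to test first for informativeness, and report a root-$n$ confidence interval if none is found. This cannot be done with uniform coverage.

**Theorem 3.** *Let $\alpha,\beta>d/2$ and let $r$ be fixed. If a confidence interval for $\bar\nu$ has coverage at least $.95$ throughout $\mathcal P_2$, then its maximum expected length over the noninformative class $\mathcal P_2^0$ is at least $c(nr^2)^{-1/(2+d/\beta)}$.*

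These results do not contradict the root-$n$ theorem of Gervini and Baur (2020), which holds the basis and the component variances fixed. They show that no estimator has that rate uniformly over smooth sparse models with two components. We have not determined the rates for $p=1$ or for lower smoothness, nor whether the logarithm in Theorem 2(b) is needed. Our estimators use $\alpha$, $\beta$ and $M$, and $\tilde\nu$ also uses $p$.

## 5 Proofs

### 5.1 Upper bounds for arbitrary rank

**Lemma 1.** *Under A1–A2, for one subject and $F\ge0$,*

$$E\Big\{\sum_j(1+|y_j|)F(x_j)\Big\}^2\le C\Big\{r^2\Big(\int F\Big)^2+r\int F^2\Big\},$$

$$E\Big\{\sum_{j\ne j'}(1+|y_j|)F(x_j,x_{j'})\Big\}^2\le C\Big\{r^4\Big(\iint F\Big)^2+r^3\int(F_1^2+F_2^2)+r^2\iint F^2\Big\},$$

*where $F_1$ and $F_2$ are the two marginal integrals of $F$.*

*Proof.* Expand the square and group the terms according to which indices coincide. By the Mecke formula, a group with $m$ distinct points is an integral over $\mathscr S^m$ of a product of two values of $F$. Its weight is $r^m$ times the expectation of a product of $m$ values of $\Lambda$ and two factors of the form $1+|G+\eta|$. This expectation is bounded, by Hölder's inequality. The mixed terms $\int F_1F_2$ and $\iint F(s,t)F(t,s)$ are handled by the Cauchy–Schwarz inequality. ∎

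**Lemma 2.** *Assume A1–A2 and $n^{-1}\le\delta^2$. Let $w$ be supported on a dyadic cube of side $h\ge a$, with $|w|\le Ch^{-d}$ and $(nrh^d)^{-1}\le C\delta^2$. If $k=2$, assume also that $h\ge b$ and $(nr^2h^db^d)^{-1}\le C\delta^2$. Then*

$$E\Big\{\int w(\hat f_k-f_k)\Big\}^2\le C\delta^2 .$$

*Proof.* By (2) and Taylor's theorem, $f_k$ is within $C(a^{\alpha_-}+b^\beta)\le C\delta$ of a polynomial on $R$. The weighted projection reproduces polynomials and is bounded in the supremum norm. Hence $|\mathbf p_R^T\mathbf c_R-f_k|\le C\delta$ on $R$, and $|\mathbf c_R|\le C$.

Let $\mathbf e_R^{(l)}=\mathbf c_R^{(l)}-\mathbf c_R$ and $\pi_R=\int_I|w|$, so that $\sum_R\pi_R\le C$. It remains to bound $\sum_R\boldsymbol\lambda_R^T\mathbf e_R^{(L)}$, for deterministic vectors with $|\boldsymbol\lambda_R|\le C\pi_R$.

For one subject, let $U_R=(r^k|R|)^{-1}\sum(1+|y|)$, the sum being over the tuples in $R$. Then $EU_R\le C$. Lemma 1 and the hypotheses give

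$$n^{-1}EU_R^2\le C\delta^2a^{-d}\le C\delta^{2-d/\alpha_-},\qquad n^{-1}E\Big(\sum_R\pi_RU_R\Big)^2\le C\delta^2. \tag{9}$$

Indeed, for $k=2$ we have $EU_R^2\le C\{1+(ra^d)^{-1}+(r^2a^db^d)^{-1}\}$. The function $F$ corresponding to $\sum_R\pi_RU_R$ is at most $C(r^2h^db^d)^{-1}$, and vanishes unless $s$ and $t$ lie in the same $b$-cube within the given $h$-cube. So that second moment is at most $C\{1+(rh^d)^{-1}+(r^2h^db^d)^{-1}\}$. For $k=1$ the last term in each bound is absent.

Since each step of (3) uses new batches, induction and (9) give $E|\mathbf c_R^{(l)}|^2\le C$ for $l\le L$. Omitting the subscript $R$, we can write (3) as

$$\mathbf e^{(l)}=\mathbf E^{(l)}\mathbf e^{(l-1)}+\mathbf B^{(l)}\boldsymbol\xi^{(l)},$$

where $\mathbf E^{(l)}=\mathbf I-\mathbf B^{(l)}\mathbf H$ and $\boldsymbol\xi^{(l)}=\hat{\mathbf t}^{(l)}-\mathbf t-(\hat{\mathbf H}^{(l)}-\mathbf H)\mathbf c^{(l-1)}$. Therefore

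$$\mathbf e^{(L)}=-\mathbf E^{(L)}\cdots\mathbf E^{(1)}\mathbf c+\sum_{l=1}^L\mathbf E^{(L)}\cdots\mathbf E^{(l+1)}\mathbf B^{(l)}\boldsymbol\xi^{(l)}. \tag{10}$$

Eigenvalue clipping is the Frobenius projection on a convex set that contains $\mathbf H$. So the $\mathbf E^{(l)}$ are bounded and independent, with $E\|\mathbf E^{(l)}\|^2\le C\delta^{2-d/\alpha_-}$. By the choice of $L$, the first term of (10) has second moment at most $C\delta^2$. By Minkowski's inequality, so does its weighted sum over $R$.

For the $l$th remaining term, condition on all batches except the $l$th. Its weighted sum over $R$ is then a centered average of $n'$ independent terms. Before centering, each is bounded by $C\sum_R\pi_R(1+|\mathbf c_R^{(l-1)}|)U_R$. Since $E\{(1+|\mathbf c_R^{(l-1)}|)(1+|\mathbf c_{R'}^{(l-1)}|)\}\le C$, the unconditional second moment is at most $Cn^{-1}\sum_{R,R'}\pi_R\pi_{R'}E(U_RU_{R'})$. By (9), this is at most $C\delta^2$. ∎

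*Proof of the upper bounds in Theorems 1 and 2(a).* For (7), the choice of $\delta$ gives $n^{-1}\le\delta^2$ and $(nr^2b^d)^{-1}\le C\delta^2$. Apply Lemma 2 with $w=1$ and $h=1$.

For (8), it gives $n^{-1}\le\delta^2$, $(nrh_1^d)^{-1}\le C\delta^2$ and $(nr^2h_2^db^d)^{-1}\le C\delta^2$. By Lemma 2 and (2), $\hat\nu(x)$ is within $C\delta$, in root mean square, of

$$\int w_{h_1,x}\,\nu+\int\{w_{h_1,x}(s)-w_{h_2,x}(s)\}\kappa(s,s)\,ds .$$

By (4), the first integral is $\nu(x)+O(\delta)$. The second vanishes if $\alpha\ge\beta$, and is $O(h_2^\beta)=O(\delta)$ otherwise. The bound is uniform over $x\in\mathscr S$, so it also holds for integrated error.

On $\mathcal P_p^0$ we have $f_1=\nu$. The estimators $\int\hat f_1$ and $\int w_{h_1,x}\hat f_1$ then require only the case $k=1$ of Lemma 2. ∎

### 5.2 An undetectable pair of components

Let $J\subset\mathscr S$ be a cube of side $h$, divided into cubes $I_j$ of side $b$. Fix a smooth function that equals one on the unit cube and is supported in the concentric cube of side two. Let $\chi_j$ be its rescaling to $I_j$. Draw independent $\omega_j$ uniformly from $\{0,\pi\}$, and define

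$$\vartheta(t)=\sum_j\omega_j\chi_j(t),\qquad\boldsymbol\phi_\omega(t)=(\cos\vartheta(t),\sin\vartheta(t))^T .$$

This vector function is smooth at scale $b$ and has constant length, but its direction is random.

**Lemma 3.** *If $|g|\le1$ is deterministic and $0\le\lambda(hb)^d\le c$, then*

$$E_\omega\exp\Big(\lambda\Big|\int_Jg\boldsymbol\phi_\omega\Big|^2\Big)\le\{1-C\lambda(hb)^d\}^{-1/2}.$$

*Proof.* The vector $\int_{I_j}g\boldsymbol\phi_\omega$ has length at most $b^d$. It changes sign when $\omega_j$ is switched, so it has mean zero. It depends only on the $\omega$s of $I_j$ and the adjacent cubes, so these vectors split into $3^d$ groups, each made of independent terms.

By Hoeffding's lemma and Hölder's inequality, each coordinate $V$ of $\int_Jg\boldsymbol\phi_\omega$ satisfies $Ee^{uV}\le\exp\{Cu^2(hb)^d\}$ for all real $u$. Averaging over $u\sim N(0,4\lambda)$ bounds $Ee^{2\lambda V^2}$. The Cauchy–Schwarz inequality combines the two coordinates. ∎

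Let $A:J\to[0,1]$ be continuous, let $\varepsilon>0$, and let $\mathbf z\sim N(\mathbf 0,\mathbf I_2)$. The process $Z(t)=\varepsilon^{1/2}A(t)\mathbf z^T\boldsymbol\phi_\omega(t)$ has variance $v(t)=\varepsilon A^2(t)$, whatever the value of $\omega$. For $\tau\in\{0,1\}$ consider the model on $J$ given by

$$\log\Lambda=\tau(Z-v/2),\qquad G=Z-\tau v,\qquad\sigma_\eta=1. \tag{11}$$

It has at most two components, $E\Lambda\equiv1$ and $\nu=-\tau v$. For $\tau=0$ the grid is noninformative. Let $\mathbb P_\tau$ be the law of the whole sample when $\omega$ is drawn once and each subject has its own $\mathbf z$.

**Lemma 4.** *Let $\beta>d/2$. Suppose that $\delta=\delta_n\to0$, $b=\langle\delta^{1/\beta}\rangle\le h\le1$, and*

$$n^{-1}\le\delta^2,\qquad nr^2\delta^2(hb)^d\le1. \tag{12}$$

*If $\varepsilon=c_0\delta$ for a sufficiently small constant $c_0$, then the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/2$ for large $n$.*

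*Proof.* We show that both laws are close to $Q^n$. Here $Q$ is the law of a Poisson process on $J\times\mathbb R$ with intensity $rN_{1+v(t)}(y)$, and $N_v$ is the $N(0,v)$ density. By (12), $nr^2$ is bounded by a power of $1/\delta$, and

$$(rh^d\delta)^2\le\delta^2b^{-d},\qquad nr^2h^{2d}\delta^4\le\delta^2b^{-d},\qquad\delta^2b^{-d}\le C\delta^{2-d/\beta}. \tag{13}$$

*Step 1: the intensity ratio.* Given $(\omega,\mathbf z)$, the marked points of a subject form a Poisson process. Its intensity relative to that of $Q$ is

$$1+F(t,y)=e^{\tau(Z-v/2)}\,\frac{N_1(y-Z+\tau v)}{N_{1+v}(y)} .$$

Tilting by $e^{\tau(Z-v/2)}$ turns $Z$ into a $N(\tau v,v)$ variable. Hence

$$E_{\mathbf z}F(t,y)=0\quad\text{for all }t,y,\omega. \tag{14}$$

Explicitly, with $G=Z-\tau v$,

$$\log(1+F)=\tau\Big(Z-\frac v2\Big)+yG-\frac{G^2}2-\frac{vy^2}{2(1+v)}+\frac12\log(1+v).$$

If $|Z|\le1$ and $v\le1$, this equals $Z(\tau+y)+O\{(v+Z^2)(1+y^2)\}$ and is bounded above by $C(1+|y|)$. Let $\|\cdot\|_t$ be the norm of $L^2(N_{1+v(t)})$. Using $|e^u-1-u|\le u^2e^{\max(u,0)}$, we obtain, for $\varepsilon^{1/2}|\mathbf z|\le1$,

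$$F=Z(\tau+y)+F_*,\qquad\|F_*\|_t\le C\varepsilon(1+|\mathbf z|^2). \tag{15}$$

In particular, $\|F\|_t$ and $\|F_*\|_t$ are then at most $C\varepsilon^{1/2}(1+|\mathbf z|)$.

*Step 2: truncation.* Condition each subject's $\mathbf z$ on $|\mathbf z|\le\varrho=\log(1/\delta)$. This changes $\mathbb P_\tau$ by at most $ne^{-\varrho^2/2}=o(1)$ in total variation. Denote the new law by $\mathbb P_\tau^*$, and expectation over the truncated scores by $E^*$.

For every $\mathbf z$, the inequality $N_{1+v}\ge(1+v)^{-1/2}N_1$ gives

$$\|1+F\|_t^2\le Ce^{2|Z|+G^2}\le Ce^{3\varepsilon|\mathbf z|^2},$$

which has bounded expectation for small $\varepsilon$. By (14) and the Cauchy–Schwarz inequality,

$$\|E^*F\|_t\le Ce^{-\varrho^2/4}. \tag{16}$$

*Step 3: the second moment.* Let primes denote quantities built from an independent copy $(\omega',\mathbf z')$, and write $(F,F')=\int_J\int FF'N_{1+v}\,dy\,dt$. The product of the two Poisson likelihood ratios has $Q$-expectation $e^Y$, where $Y=r(F,F')$. Therefore

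$$1+\chi^2(\mathbb P_\tau^*,Q^n)=E_{\omega,\omega'}(E^*e^Y)^n .$$

By (13) and (15), $|Y|\le Crh^d\varepsilon(1+\varrho)^2\to0$. So $e^Y\le1+Y+Y^2$ for large $n$. By (16), $n|E^*Y|\le Cnre^{-\varrho^2/2}\to0$, uniformly in $(\omega,\omega')$. To bound $E^*Y^2$, write $Y=Y_1+Y_2+Y_3$ with

$$Y_1=r\big(Z(\tau+y),F'\big),\qquad Y_2=r\big(F_*,Z'(\tau+y)\big),\qquad Y_3=r(F_*,F_*').$$

By (13) and (15), $nE^*Y_3^2\le Cnr^2h^{2d}\varepsilon^4\to0$, also uniformly. The Cauchy–Schwarz inequality now gives

$$1+\chi^2(\mathbb P_\tau^*,Q^n)\le\{1+o(1)\}\prod_{j=1}^2\big\{E_{\omega,\omega'}\exp(6nE^*Y_j^2)\big\}^{1/2}. \tag{17}$$

*Step 4: averaging over the phases.* Integrating out $y$, we get

$$Y_1=Cr\varepsilon(1+|\mathbf z'|)\,\mathbf z^T\int_Jg\boldsymbol\phi_\omega,$$

where $|g|\le1$ and $g$ depends on $(\omega',\mathbf z')$ but not on $\omega$. Apply Jensen's inequality to the law of $\mathbf z'$ reweighted by $(1+|\mathbf z'|)^2$, and then Lemma 3 and (12). This yields

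$$E_{\omega,\omega'}\exp(6nE^*Y_1^2)\le\sup_{|g|\le1}E_\omega\exp\Big(Cnr^2\varepsilon^2\Big|\int_Jg\boldsymbol\phi_\omega\Big|^2\Big)\le(1-Cc_0^2)^{-1/2}.$$

The same bound holds for $Y_2$, with the roles of $\omega$ and $\omega'$ exchanged. By (17), for small $c_0$ and large $n$ we have $\chi^2(\mathbb P_\tau^*,Q^n)\le1/9$. Each $\mathbb P_\tau$ is then within $1/6+o(1)$ of $Q^n$ in total variation. ∎

### 5.3 Lower bounds

We use two standard facts (Tsybakov, 2009, ch. 2), both valid for mixtures. By Le Cam's method, two laws at total variation distance at most $1/2$, under which the target differs by $\varepsilon$, force a mean squared error of at least $c\varepsilon^2$. By Assouad's lemma, such contributions to integrated squared error add up over disjoint windows, provided that changing the hypothesis in one window changes the law by at most $1/2$.

*Proof of the lower bounds in Theorems 1 and 2.* The classical terms arise already with $\Lambda\equiv1$ and $\sigma_\eta=1$. Taking $G$ to be an unknown constant plus a $N(0,1)$ random intercept gives $n^{-1/2}$. Taking $G=\nu$, the Kullback–Leibler divergence between two samples is $nr\|\nu-\nu'\|^2/2$. Bumps of width $h\asymp(nr)^{-1/(2\alpha+d)}$ and height $ch^\alpha$ then give $(nr)^{-1/(2+d/\alpha)}$, both pointwise and in $L^2$.

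For the last term of (7) or (8), let $\delta$ be that term. We may assume $\delta^2\ge n^{-1}$, since otherwise it is dominated by $n^{-1/2}$. Put $b=\langle\delta^{1/\beta}\rangle$ and $\varepsilon=c_0\delta$.

- For (7), take $J=\mathscr S$, $h=1$ and $A\equiv1$.
- For (8), take $J$ centered at $x$ with side $h=\langle\delta^{1/\alpha_+}\rangle$. Let $A$ be a fixed smooth bump rescaled to $J$, supported in its interior, with $A(x)=1$. Set $Z=v=0$ outside $J$.

In both cases (12) holds. Each of the three covariance functions of (11) is either zero or

$$\varepsilon A(s)A(t)\cos\{\vartheta(s)-\vartheta(t)\}.$$

Its derivatives of order $j\le\lceil\beta\rceil$ are bounded by $C\varepsilon b^{-j}$, so its Hölder norm is at most $C\varepsilon b^{-\beta}\le Cc_0$. Similarly, the Hölder norm of $\nu=-\tau\varepsilon A^2$ is at most $C\varepsilon h^{-\alpha}\le Cc_0$. For small $c_0$, all these models belong to $\mathcal P_2$. The target equals $0$ under $\mathbb P_0$ and $-\varepsilon$ under $\mathbb P_1$, so Lemma 4 completes the proof of Theorem 1.

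For Theorem 2(a), tile $\mathscr S$ with $h^{-d}$ windows of the side used for (8). Give each window its own $\tau$, and independent $\omega$ and $\mathbf z$. The summands of the mean and covariance functions have disjoint supports, so the derivative bounds persist and the models belong to $\mathcal P_\infty$. The mixture law is a product over windows. By Lemma 4, changing one $\tau$ changes it by at most $1/2$. Assouad's lemma gives an integrated squared error of at least $ch^{-d}\varepsilon^2h^d=c\varepsilon^2$.

For Theorem 2(b), combine the classical bound $n^{-1/(2+d/\alpha)}$ with (7) and the inequality $\mathcal R_n^{\rm int}\ge\mathcal R_n^{\rm ave}$. ∎

*Proof of Theorem 3.* Use the construction for (7). Since $r$ is fixed, $\delta^2\ge n^{-1}$ for large $n$. Under $\mathbb P_0$ the interval contains $0$ with probability at least $.95$. By Lemma 4 it contains $-\varepsilon$ with probability at least $.45$. Its expected length under $\mathbb P_0$ is therefore at least $.4\varepsilon$, and $\mathbb P_0$ is a mixture of models in $\mathcal P_2^0$. ∎

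### 5.4 The upper bound for finite rank

In this section $\alpha_->d$, and constants may depend on the fixed $r$ and $p$. Let $\boldsymbol\Theta_0=\iint\mathbf P(s)f_2(s,t)\mathbf P(t)^T\,ds\,dt$. This matrix has rank at most $p+1$, and $\sup|\Theta_0-f_2|\le Cb_0^{\alpha_-}$. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms.

**Lemma 5.** *There is a constant $C_1$ such that, with probability at least $1-C/n$,*

$$\|\mathbf D(\boldsymbol\Theta_0)_T\|_{\rm op}\le C_1(|T|\log n/n)^{1/2}\quad\text{for all }T, \tag{18}$$

$$\frac1{nr^2}\sum_i\sum_{j\ne j'}\Delta(x_{ij},x_{ij'})^2\ge c\|\boldsymbol\Delta\|_F^2\quad\text{for all }\boldsymbol\Delta. \tag{19}$$

*Proof.* Since $\alpha_->d$, there is a $\gamma>0$ with $q^3\le n^{1-4\gamma}$ for large $n$. The variables $\zeta_i=m_i\sum_j(1+|y_{ij}|)$ have moments of every order, bounded uniformly over the class. So $\max_i\zeta_i\le n^\gamma$ with probability at least $1-C/n$. We multiply each subject's contribution below by the indicator of $\zeta_i\le n^\gamma$. This changes its expectation by at most $C/n$.

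Fix $T$ and unit vectors $\mathbf u$ and $\mathbf u'$ supported on $T$. The functions $\mathbf u^T\mathbf P$ and $\mathbf u'^T\mathbf P$ have unit $L^2$ norm, and $L^1$ norm at most $(|T|/q)^{1/2}$. Hence

$$|E\,\mathbf u^T\mathbf D(\boldsymbol\Theta_0)\mathbf u'|\le Cb_0^{\alpha_-}|T|/q\le C(|T|\log n/n)^{1/2}.$$

Each subject's contribution has second moment at most $C$, by Lemma 1, and is bounded by $Cq\zeta_i$. By Bernstein's inequality, the truncated average deviates from its mean by more than $C\{(u/n)^{1/2}+qn^\gamma u/n\}$ with probability at most $2e^{-u}$. Take $u=C'|T|\log n$ with $C'$ large. The second term is then negligible compared to the first, because $|T|\le q$ and $q^3\le n^{1-4\gamma}$.

There are at most $q^{|T|}$ sets of a given size. For each of them, the operator norm is at most twice the maximum over $e^{C|T|}$ pairs $(\mathbf u,\mathbf u')$ from a $1/4$-net. A union bound proves (18).

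For (19), it suffices to bound from below the empirical Gram matrix of the orthonormal polynomials on each of the $q^2$ products of two cubes. Its expectation is at least $e^{-2M}\mathbf I$. Each subject's contribution to an entry has second moment at most $Cq^2$, by Lemma 1, and is bounded by $Cq^2\zeta_i$. By Bernstein's inequality and a union bound, with probability at least $1-C/n$ all entries deviate by at most $C\{(q^2\log n/n)^{1/2}+q^2n^{\gamma-1}\log n\}=o(1)$. ∎

*Proof of the upper bound in Theorem 2(b).* Work on the event of Lemma 5. By (18) and continuity, the constraint (6) is feasible. Let $\boldsymbol\Delta=\tilde{\boldsymbol\Theta}-\boldsymbol\Theta_0$, which has rank at most $2p+2$. The kernel of $\boldsymbol\Delta_T$, padded with zeros, is the restriction of $\Delta$ to pairs of cubes in $T$. So (19), (18) and (6) give

$$c\|\boldsymbol\Delta_T\|_F^2\le\operatorname{tr}\big[\boldsymbol\Delta_T^T\{\mathbf D(\boldsymbol\Theta_0)-\mathbf D(\tilde{\boldsymbol\Theta})\}_T\big]\le3C_1\|\boldsymbol\Delta_T\|_*(|T|\log n/n)^{1/2}.$$

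Since $\|\boldsymbol\Delta_T\|_*^2\le(2p+2)\|\boldsymbol\Delta_T\|_F^2$, it follows that $\|\boldsymbol\Delta_T\|_*\le C(|T|\log n/n)^{1/2}$ for every $T$.

Let $e_1\ge\dots\ge e_q$ be the nuclear norms of the diagonal blocks of $\boldsymbol\Delta$, and let $T$ index the $j$ largest. Deleting off-diagonal blocks does not increase the nuclear norm, so

$$je_j\le\|\boldsymbol\Delta_T\|_*\le C(j\log n/n)^{1/2}.$$

On the cube corresponding to $e_j$, which has volume $1/q$, we have $|\Delta(s,s)|\le Cqe_j$. Therefore

$$\int\Delta(s,s)^2ds\le Cq\sum_{j=1}^qe_j^2\le\frac{Cq\log n}{n}\sum_{j=1}^q\frac1j\le C\,n^{-2/(2+d/\alpha_-)}\log^2n .$$

The squared approximation error $Cb_0^{2\alpha_-}$ is of smaller order. Lemma 2 with $w=w_{a,s}$, together with (4), gives $E\|\hat f_1-f_1\|^2\le Cn^{-2/(2+d/\alpha_-)}$. Finally, clipping does not increase the error, and it limits the contribution of the exceptional event to $C/n$. ∎
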